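\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sufficiency of the maximum principle without concavity: a sharp threshold for non-degenerate infinite horizon forward-backward systems with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize recursive utility over an infinite horizon for a delay equation in $\R^d$ with controlled drift and volatility. The noise is Brownian and uniformly non-degenerate, information is complete, the control set is compact, and the coefficients are deterministic and satisfy boundedness and smoothness conditions. The discount rate may be any positive number. We formulate a maximum principle with first order adjoint processes only and show that it is necessary. The main result is that it is also sufficient, with no concavity, in two cases: the control acts on the volatility of only one coordinate, or it can change the variance in each direction by at most a factor $\kappa<(\sqrt d+1)/(\sqrt d-1)$. For every $d\ge2$ and every $\kappa$ above this threshold, we construct a control which satisfies the principle and is not optimal. We apply the results to optimal consumption from a non-degenerate cash flow with delay.
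\end{abstract}

\textsf{[2020]MSC: 93E20; 60H10; 49K45; 34K50}

\section{Introduction}

The stochastic maximum principle usually comes as two theorems which do not match. The necessary one produces candidates. The sufficient one certifies a candidate only if the Hamiltonian is concave in the state \cite{YZ}. On an infinite horizon one also assumes transversality conditions or restricts the discount rate, see \cite{AHOP,HOP,MV,OV}.

Agram and {\O}ksendal \cite{AO} proved such a pair of theorems for forward-backward systems with delay, and pointed out that concavity can fail in applications. Their setting suggests a way to do without it. The backward equation supplies a process $Z$, which measures the response of the utility to the noise. The adjoint equation supplies a process $p$, which measures its response to the state. If the noise is non-degenerate, the two should agree at an optimum. Can this agreement replace concavity and transversality?

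The answer depends on the dimension and on how much the controller can change the volatility. We call a control \emph{extremal} if $Z$ and $p$ agree, a matrix $\Gamma$ built from the adjoint processes is symmetric, and the control maximizes a modified Hamiltonian (Definition \ref{def:ext}). Put
\[
\kappa_d=\frac{\sqrt d+1}{\sqrt d-1}\quad(d\ge2),\qquad \kappa_1=\infty .
\]
Under assumptions $(A_1)$--$(A_3)$ below we prove the following.
\begin{itemize}
\item Every extremal is optimal if only one row of the volatility matrix is controlled, or if the control changes variances by at most a factor $\kappa<\kappa_d$ (Theorem \ref{thm:suff}). Every scalar problem is of this kind.
\item Every optimal control is extremal (Theorem \ref{thm:nec}). So in these two cases the principle characterizes optimality.
\item For $d\ge2$ and any $\kappa>\kappa_d$, an extremal need not be optimal (Theorem \ref{thm:sharp}).
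\end{itemize}
Unlike \cite{AO}, we need non-degenerate noise and bounded coefficients, we do not treat jumps or partial information, and the criterion is the utility $Y(0)$ alone. The case $\kappa=\kappa_d$ is left open.

Necessary conditions for controlled volatility and a general control set go back to Peng \cite{Pe}. They were extended to recursive utility in \cite{Hu}, to delay in \cite{MSWZ}, and to both in \cite{Li}. They use second order adjoint processes, and they are not sufficient even for $d=1$ (Section \ref{sec:peng}). Our modified Hamiltonian is that of dynamic programming. Its relation to the adjoint processes is classical when the value function is smooth \cite[Ch.~5]{YZ}. Wang and Zhang \cite[Sec.~2.3]{WZ} observed heuristically that it fits the maximum principle in weak formulation.

For uncontrolled volatility, sufficiency follows from Girsanov's theorem and comparison of backward equations (BSDEs) \cite{EPQ}. With controlled volatility the laws of different controls can be mutually singular, and the conditions are known under only one of them. An extremal then solves a second order BSDE under a single measure. Cheridito, Soner, Touzi and Victoir \cite{CSTV} proved uniqueness for Markovian equations of this type when $\Gamma$ is Lipschitz along the paths. The theory of \cite{STZ} requires instead that the equation hold under all the measures. Here $\Gamma$ is just a martingale integrand under one measure, and it may be discontinuous and unbounded.

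The new tool which handles this is the barrier in Lemma \ref{lem:barrier}. The restriction on $\kappa$ resembles the Cordes condition for elliptic equations \cite{Co}. We borrow the use of a lower envelope as a viscosity supersolution from \cite{CSTV,MZZ}, and the damped coupling of Section 4 from \cite{HMS,KS}.

\section{Setting of the problem}

Let $B$ be the canonical $d$-dimensional Brownian motion, $(\mathcal F_t)$ its completed filtration and $\E_t=\E[\,\cdot\mid\mathcal F_t]$. A control is a progressively measurable process with values in a compact metric space $\U$. Fix $\delta,\rho>0$ and let $\mathcal C=C([-\delta,0];\R^d)$. For $\eta\in\mathcal C$ put $\|\eta\|_m=|\eta(0)|+\|\eta\|_{L^m}$. For any continuous process $X$ we write $X_t=X(t+\cdot)\in\mathcal C$ and
\[
\bX(t)=(X(t),X_1(t),X_2(t))=\Big(X(t),\,X(t-\delta),\,\int_{t-\delta}^te^{-\rho(t-r)}X(r)dr\Big).
\]
The controlled system has two parts.

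\medskip\noindent FORWARD EQUATION, with $X_0\in\mathcal C$ given:
\begin{equation}\label{eq:X}
dX(t)=b(t,\bX(t),u(t))dt+\sigma(t,\bX(t),u(t))dB(t),\qquad t\ge0.
\end{equation}
BACKWARD EQUATION, with $Y$ scalar and bounded:
\begin{equation}\label{eq:Y}
dY(t)=-g(t,\bX(t),Y(t),Z(t),u(t))dt+Z(t)\cdot dB(t),\qquad t\ge0.
\end{equation}
The problem is to maximize $J(u)=Y(0)$. We assume throughout:
\begin{description}
\item[$(A_1)$] The functions $b,\sigma,g$ are deterministic and continuous. Their first and second derivatives in $(\bx,y,z)$ are bounded and continuous. The functions $b$, $\sigma$ and $g(t,\bx,0,0,u)$ are bounded.
\item[$(A_2)$] $\sigma$ is a $d\times d$ matrix and $a:=\sigma\sigma^\top\ge\sigma_0^2I$ for some $\sigma_0>0$.
\item[$(A_3)$] $g_y\le-\alpha$ for some $\alpha>0$.
\end{description}

We recall some standard facts. Equation \eqref{eq:Y} has a unique solution with $Y$ bounded, and $|Y|\le M:=\sup|g(t,\bx,0,0,u)|/\alpha$, see \cite{BH,R}. Each conditional moment of $\int_t^{t+1}|Z|^2ds$ given $\mathcal F_t$ is bounded uniformly in $t$ and $u$. Replacing $Y(T)$ by another terminal value in $[-M,M]$ changes $Y(t)$ by at most $2Me^{-\alpha(T-t)}$. Hence $J$ is continuous for convergence in measure on bounded time intervals. \emph{Step controls}, which are constant on the intervals of a uniform grid and take finitely many values, are dense for this convergence \cite[Sec.~3.2]{Kr}.

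The Hamiltonian is $H=\lambda g+p\cdot b+\tr(\sigma^\top q)$. The adjoint equations are those of \cite{AO}, with derivatives evaluated along the control.

\medskip\noindent ADJOINT FORWARD EQUATION:
\[
d\lambda(t)=\lambda(t)\big(g_y(t)dt+g_z(t)\cdot dB(t)\big),\qquad\lambda(0)=1.
\]
ADJOINT BACKWARD EQUATION:
\begin{equation}\label{eq:p}
\begin{gathered}
dp(t)=\E_t[\mu(t)]dt+q(t)dB(t),\\
\mu(t)=-H_x(t)-H_{x_1}(t+\delta)-\int_t^{t+\delta}e^{-\rho(s-t)}H_{x_2}(s)ds.
\end{gathered}
\end{equation}
An \emph{adjoint pair} is a solution of \eqref{eq:p} with $|p|\le C\lambda$ and $\E\int_0^\infty e^{-kt}|q|^2dt<\infty$ for some constants $C,k$. The bounded process $P=p/\lambda$ then satisfies
\begin{equation}\label{eq:P}
dP=A\,dt+\Gamma\sigma\,dB,\qquad
\Gamma=\Big(\frac q\lambda-Pg_z^\top\Big)\sigma^{-1},\qquad
A=\frac{\E_t\mu}{\lambda}-g_yP-\Gamma\sigma g_z .
\end{equation}
For $v\in\U$ write $b^v=b(t,\bX(t),v)$, and likewise $\sigma^v$ and $a^v$. The modified Hamiltonian is
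\[
G(t,v)=g\big(t,\bX(t),Y(t),(\sigma^v)^\top P(t),v\big)+b^v\cdot P(t)+\tfrac12\tr\big(a^v\Gamma(t)\big).
\]

\begin{definition}\label{def:ext}
A control $u$ is \emph{extremal} if it has an adjoint pair such that, $dt\otimes\PP$-a.e.,
\begin{description}
\item[$(H_1)$] (Consistency) $\lambda Z=\sigma^\top p$;
\item[$(H_2)$] (Symmetry) $\Gamma=\Gamma^\top$;
\item[$(H_3)$] (Maximum condition) $G(t,u(t))=\max_{v\in\U}G(t,v)$.
\end{description}
\end{definition}

These conditions involve only the trajectory of $u$. By $(H_1)$, at most one adjoint pair satisfies them. Condition $(H_2)$ is void when $d=1$.

\begin{lemma}\label{lem:bmo}
For every adjoint pair there is $C$ such that $\E_t\int_t^{t+\delta}|A|^2ds\le C$ for all $t$.
\end{lemma}

\begin{proof}
We have $\E_t\lambda(s)^2\le e^{C(s-t)}\lambda(t)^2$. Take $k$ large and put $[\phi]^2=\E_t\int_t^\infty e^{-k(s-t)}|\phi|^2ds$. Then $[p]\le C\lambda(t)$ and $[\mu]\le C(\lambda(t)+[q])$. It\^o's formula for $e^{-ks}|p|^2$ gives $[q]^2\le k[p]^2+2[p][\mu]$. Hence $[q]$, and with it $[\lambda A]$, is at most $C\lambda(t)$. By the Cauchy--Schwarz inequality,
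\[
\E_t\Big(\int_t^{t+\delta}|A|^2ds\Big)^{1/2}\le C[\lambda A]\Big(\E_t\sup_{t\le s\le t+\delta}\lambda(s)^{-2}\Big)^{1/2}\le C.
\]
The norms $BMO_1$ and $BMO_2$ of a continuous martingale are equivalent \cite[Ch.~2]{Ka}. Apply this to $\int|A|dB^1$ on intervals of length $\delta$.
\end{proof}

\section{Sufficient maximum principle without concavity}

\begin{theorem}\label{thm:suff}
Assume $(A_1)$--$(A_3)$ and one of the following.
\begin{description}
\item[$(V_1)$] Only the first row of $\sigma$ depends on the control.
\item[$(V_2)$] There is $\kappa<\kappa_d$ such that $a(t,\bx,u)\le\kappa\,a(t,\bx,v)$ for all $t,\bx$ and all $u,v\in\U$.
\end{description}
Then every extremal control is optimal.
\end{theorem}

We will show that the utility of an extremal cannot come arbitrarily close to a strict subsolution which lies below it. Conditions $(V_1)$ and $(V_2)$ enter only through the next lemma.

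Let $L$ be a nonzero matrix with $d$ columns. Call a pair $(a,a')$ of positive definite $d\times d$ matrices \emph{$L$-subcritical} if, for every symmetric $W$,
\begin{align*}
\tr((a-a')W)&=0&&\text{when }LW=0,\\
\tr((a-a')W)&<\tr(LWaWL^\top)&&\text{when $1$ is an eigenvalue of }LWL^\top .
\end{align*}

\begin{lemma}\label{lem:alg}
The pair $(a,a')$ is $L$-subcritical in each of these cases:
\begin{enumerate}
\item[(i)] $a_{ij}=a'_{ij}$ for $i,j\ge2$, and $L=(1,0,\dots,0)$;
\item[(ii)] $\kappa^{-1}a'\le a\le\kappa a'$ with $\kappa<\kappa_d$, $L$ is symmetric and invertible, and $L^{-1}a'L^{-1}$ lies in a neighbourhood of $I$ which depends only on $\kappa$ and $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The number $\tr((a-a')W)$ is linear in the first column $w$ of $W$. If $w_1=1$, it equals $w^\top(a-a')w<w^\top aw$.

(ii) Replacing $W,a,a'$ by $LWL$, $L^{-1}aL^{-1}$, $L^{-1}a'L^{-1}$, we may take $L=I$. Use an orthonormal eigenbasis of $W$, with eigenvalues $w_1=1,w_2,\dots,w_d$. Then
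\begin{align*}
\tr((a-a')W)-\tr(aW^2)&=\sum_i\big((a_{ii}-a'_{ii})w_i-a_{ii}w_i^2\big)\\
&\le-a'_{11}+\sum_{i\ge2}\frac{(a_{ii}-a'_{ii})^2}{4a_{ii}}
\le-a'_{11}+\frac{(\kappa-1)^2}{4\kappa}\sum_{i\ge2}a'_{ii}.
\end{align*}
For $\kappa\ge1$, the inequality $\kappa<\kappa_d$ means $(d-1)(\kappa-1)^2<4\kappa$. So the right side is negative for $a'$ near $I$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $\mathcal K$ be a compact set of $L$-subcritical pairs. Consider It\^o processes on $[t_0,t_1]$,
\[
dD=\beta\,dt+\pi\cdot\sigma\,dB,\qquad d\pi=A\,dt+W\sigma\,dB,
\]
where $W$ is symmetric, and $\pi$ and $R(t)=\E_t\int_t^{t_1}|A|^2ds$ are bounded. Put $a=\sigma\sigma^\top$. Suppose that, for some constants $d_0,\beta_0,C_0>0$, we have $D\ge0$, $D(t_1)\ge d_0$, and
\begin{equation}\label{eq:beta}
\beta\le-\beta_0+C_0|\pi|+\tfrac12\tr((a-a')W)\quad\text{on }\{D<d_0\},
\end{equation}
where $a'$ is a process with $(a,a')\in\mathcal K$ on that set. Then $D$ is bounded below by a positive constant.
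\end{lemma}

\begin{proof}
\emph{Step 1: a uniform inequality.} For $(a,a')\in\mathcal K$ and $V=LW'$ with $W'$ symmetric, put
\[
f(V)=\tfrac12\tr((a-a')W')-\tfrac12\tr(VaV^\top).
\]
By subcriticality this depends on $W'$ only through $V$. There are $c,C>0$ such that, for all these $V$ and all unit vectors $\nu$,
\begin{equation}\label{eq:f}
f(V)\le-3c(1+|V|^2)+C\min\{1,|\nu-VL^\top\nu|^2\}.
\end{equation}
For large $|V|$ this holds because the quadratic term dominates. For bounded $|V|$ it follows by compactness, since $f<0$ where $\nu=VL^\top\nu$.

\emph{Step 2: the barrier.} Suppose the conclusion is false. Then $\{D<x\}$ has positive $dt\otimes\PP$-measure for every $x>0$. Let $R_x$ be the essential infimum of $R$ on this set. It increases to a limit $R_*$ as $x\downarrow0$.

We will choose constants $\theta\in(0,\frac12)$, $\Lambda>0$, $\varepsilon\in(0,1)$ and $\ell\in(0,1)$, in this order. Given $\varepsilon$, take $d_1\in(0,d_0)$ with $R_{d_1}>R_*-\varepsilon$ and put $r=\max\{R-R_*+2\varepsilon,\varepsilon\}$. Then $r=R-R_*+2\varepsilon$ whenever $D<d_1$. Moreover,
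\begin{equation}\label{eq:start}
\{D<x,\ r<3\varepsilon\}\text{ has positive measure for every }x>0.
\end{equation}
Define
\[
\xi=L\pi,\quad n=(|\xi|^2+\ell^2)^{1/2},\quad\gamma=\Lambda\Big(\frac{nr}{\ell}\Big)^\theta,\quad
\Psi(\xi,r)=\frac{n^2}{(2-\theta)\gamma},\quad F=D-\Psi .
\]
Direct calculation gives
\[
\Psi_\xi=\frac\xi\gamma,\quad\Psi_{\xi\xi}\ge\frac{1-\theta}\gamma I,\quad
\Psi_r=-\frac{\theta\Psi}r,\quad\Psi_{rr}=\frac{\theta(1+\theta)\Psi}{r^2},\quad
\Psi_{\xi r}=-\frac{\theta\xi}{\gamma r}.
\]

\emph{Step 3: the drift of $F$.} Work on $\{D<d_1\}$. Put $V=LW/\gamma$, and use martingale representation to write $dr=-|A|^2dt+(r\gamma/n)\,\varrho\cdot\sigma dB$. By It\^o's formula $dF=\beta_Fdt+m\cdot\sigma dB$, where
\begin{equation}\label{eq:m}
m=\pi-V^\top\xi+\frac\theta{2-\theta}\,n\varrho
\end{equation}
and
\[
\beta_F\le\beta+\frac{|L|\,n|A|}\gamma-\frac{\theta n^2|A|^2}{2\gamma r}
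-\frac{1-\theta}2\gamma|V\sigma|^2+\theta\gamma|V\sigma||\sigma^\top\varrho|-\frac\theta4\gamma|\sigma^\top\varrho|^2 .
\]
By \eqref{eq:beta} and Young's inequality,
\[
\beta_F\le-\beta_0+C_0|\pi|+\gamma\Big[f(V)+\frac{5\theta}2|V\sigma|^2-\frac\theta8|\sigma^\top\varrho|^2+\frac{|L|^2r}{2\theta\gamma^2}\Big].
\]
If $|\xi|\ge\ell$, multiply \eqref{eq:m} by $L$ and put $\nu=\xi/|\xi|$. Since $LV^\top=VL^\top$, we get
\[
|\nu-VL^\top\nu|\le|L|\big(|m|/\ell+2\theta|\varrho|\big).
\]
Insert this in \eqref{eq:f}. If $|\xi|<\ell$, bound the minimum in \eqref{eq:f} by $1$.

Fix $\theta$ so small that $\frac{5\theta}2|V\sigma|^2\le c|V|^2$ and that the resulting term of order $\theta^2|\varrho|^2$ is at most $\frac\theta{16}|\sigma^\top\varrho|^2$. Next, $r/\gamma^2\le r^{1-2\theta}/\Lambda^2$ and $r\le\|R\|_\infty+2$. So we can fix $\Lambda$ such that the last term in the bracket is at most $c$. This gives
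\begin{equation}\label{eq:drift}
\beta_F\le-\beta_0+C_0|\pi|-c_1\gamma(1+|V|^2+|\varrho|^2)+C_1\gamma\mathbf 1_{\{|\xi|<\ell\}}+C_1\gamma\ell^{-2}|m|^2,
\end{equation}
with $c_1,C_1>0$ independent of $\varepsilon$ and $\ell$.

\emph{Step 4: contradiction.} Fix $\varepsilon$ with $8C_1\Lambda(3\varepsilon)^\theta\le\beta_0/2$. Since $n$ is bounded and $r\ge\varepsilon$, both $n/\gamma$ and $\Psi$ tend to $0$ uniformly as $\ell\to0$. Fix $\ell$ such that $C_0n\le c_1\gamma$ and $\Psi\le d_1/2$.

Put $\Psi_0=\Psi(0,3\varepsilon)$ and consider the set $\{F\le-\Psi_0/2\}$. On it $D<\Psi\le d_1/2$, so \eqref{eq:drift} applies. If also $|\xi|<\ell$, then $\Psi_0/2\le\Psi\le2\Psi(0,r)$. This gives $r^\theta\le4(3\varepsilon)^\theta$, hence $C_1\gamma\le\beta_0/2$. By \eqref{eq:m} we also have $|\pi|\le|m|+n(|V|+|\varrho|)$. As $\gamma$ is bounded, there is a constant $N>0$ such that
\[
\beta_F\le-\beta_0/2+C_0|m|+C_1\gamma\ell^{-2}|m|^2\le N|\sigma^\top m|^2\quad\text{on }\{F\le-\Psi_0/2\}.
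\]

By \eqref{eq:start} there are $t_2<t_1$ and an event $\Omega_0\in\mathcal F_{t_2}$ of positive probability on which $F(t_2)\le-3\Psi_0/4$. Let $\tau$ be the first time after $t_2$ at which $F\ge-\Psi_0/2$. Then $\tau<t_1$, because $F(t_1)>0$. On $\Omega_0$ the process $e^{-2NF(t\wedge\tau)}$, $t\ge t_2$, is a bounded submartingale. But its final value is strictly smaller than its initial value, which is impossible.
\end{proof}

Let $0<t_1-t_0\le\delta$ and $v\in\U$. Let $\psi:\mathcal C\to[-M,M]$ be continuous for $\|\cdot\|_1$. Start \eqref{eq:X} at time $t_0$ from $\eta\in\mathcal C$ with the constant control $v$, and solve \eqref{eq:Y} on $[t_0,t_1]$ with terminal value $\psi(X_{t_1})$. Denote the value at time $t_0$ by $T^v_{t_0,t_1}\psi(\eta)$. By comparison, $|T^v_{t_0,t_1}\psi|\le M$. This function is again continuous for $\|\cdot\|_1$, by the usual stability estimates, because $b$ and $\sigma$ are bounded and Lipschitz.

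\begin{proposition}\label{prop:step}
Under the assumptions of Theorem \ref{thm:suff}, let $(X,Y,Z)$ correspond to an extremal $u$. If $Y(t_1)\ge\psi(X_{t_1})$ a.s., then $Y(t_0)\ge T^v_{t_0,t_1}\psi(X_{t_0})$ a.s.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to finite dimension.} By separability, $\psi$ is the increasing limit of functions
\[
\eta\mapsto\max\big\{-M,\ \max_{j\le m}(c_j-C_j\|\eta-\eta_j\|_1)\big\}.
\]
So we may assume that $\psi$ has this form. Condition on $\mathcal F_{t_0}$. Then $X(t-\delta)$ is a known continuous function on $[t_0,t_1]$. Put
\[
S=(X,X_2,I_1,\dots,I_m),\qquad I_j(t)=\int_{t_0}^t|X(r)-\eta_j(r-t_1)|dr .
\]
Since $dX_2=(X-e^{-\rho\delta}X_1-\rho X_2)dt$, the process $S$ solves a controlled equation without delay. Its coefficients are continuous, and Lipschitz in the state. Let $\mathcal L^v$ be its generator under $v$. We have $\psi(X_{t_1})=\psi_0(S(t_1))$ with $\psi_0$ bounded and Lipschitz. Consider
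\begin{equation}\label{eq:pde}
-\varphi_t-\mathcal L^v\varphi-g(t,\bx,\varphi,(\sigma^v)^\top\varphi_x,v)=0,\qquad\varphi(t_1,\cdot)=\psi_0 .
\end{equation}
For such Lipschitz data, the BSDE with constant control $v$ defines a bounded continuous viscosity solution $\bar w$ of \eqref{eq:pde}, see \cite{PP}. It lies below every bounded lower semicontinuous supersolution with terminal value at least $\psi_0$, see \cite[Thm.~8.2 and Sec.~5.D]{CIL}.

\emph{Step 2: the envelope.} Let $\Sigma$ be the closed support of the image of $dt\otimes\PP$ under $(t,S(t),Y(t))$. Put
\[
w(t,s)=M\wedge\inf\{y:(t,s,y)\in\Sigma\}.
\]
This function is bounded and lower semicontinuous. By path continuity, $Y(t)\ge w(t,S(t))$ for all $t$, a.s.

We claim that $w(t_1,\cdot)\ge\psi_0$. Let $(t_1,s,y)\in\Sigma$. With positive probability, $(S,Y)$ is as close as we like to $(s,y)$ at a time as close as we like to $t_1$. The It\^o coefficients of $(S,Y)$ are bounded near $(s,y)$, since $Z=\sigma^\top P$. So with positive probability the process is still close to $(s,y)$ at time $t_1$. Hence $y\ge\psi_0(s)$.

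\emph{Step 3: $w$ is a supersolution on $(t_0,t_1)$.} Otherwise a smooth $\varphi$ touches $w$ from below at a point $(t^*,s^*)$ where the left side of \eqref{eq:pde} is negative. Using a cutoff, we may assume that $\varphi$ is constant outside a compact set, and that $w-\varphi$ has a positive lower bound outside each neighbourhood of $(t^*,s^*)$.

If $w(t^*,s^*)=M$, then $\varphi$ has a maximum there. This is impossible, since $g(t,\bx,M,0,v)\le0$. So $(t^*,s^*,\varphi(t^*,s^*))\in\Sigma$. Thus $D=Y-\varphi(t,S)$ is nonnegative and has no positive lower bound, while $D(t_1)$ has one.

Put $\pi=P-\varphi_x(t,S)$ and $W=\Gamma-\varphi_{xx}(t,S)$. By $(H_1)$, $(H_2)$ and Lemma \ref{lem:bmo}, the processes $D$ and $\pi$ have the form and the bounds required in Lemma \ref{lem:barrier}. The drift of $D$ is $\beta=-g(t,\bX,Y,Z,u)-\varphi_t-\mathcal L^u\varphi$. The inequality $G(t,u(t))\ge G(t,v)$ gives
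\begin{align*}
\beta&\le-g(t,\bX,Y,(\sigma^v)^\top P,v)-\varphi_t-\mathcal L^v\varphi+(b-b^v)\cdot\pi+\tfrac12\tr((a-a^v)W)\\
&\le-\big[\varphi_t+\mathcal L^v\varphi+g(t,\bX,Y,(\sigma^v)^\top\varphi_x,v)\big]+C_0|\pi|+\tfrac12\tr((a-a^v)W).
\end{align*}
If $D$ is small, then $(t,S,Y)$ is close to $(t^*,s^*,\varphi(t^*,s^*))$, and the bracket exceeds some $\beta_0>0$. By Lemma \ref{lem:alg}, the pairs $(a,a^v)$ then lie in a compact set of $L$-subcritical pairs. Here $L=(1,0,\dots,0)$ under $(V_1)$, and $L$ is the square root of $a^v$ at $(t^*,s^*)$ under $(V_2)$. Lemma \ref{lem:barrier} now gives a positive lower bound for $D$, a contradiction.

Therefore $Y(t)\ge w(t,S(t))\ge\bar w(t,S(t))$ for $t>t_0$. Let $t\downarrow t_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Let $u$ be extremal. Let $u'$ be a step control with values in a finite set $\U_0$, on a grid $(t_i)$ of mesh at most $\delta$. Fix $n$ and put
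\[
\psi_n=-M,\qquad\psi_i=\max_{v\in\U_0}T^v_{t_i,t_{i+1}}\psi_{i+1}\quad(i<n).
\]
By Proposition \ref{prop:step} and backward induction, $J(u)\ge\psi_0(X_0)$. Let $X'$ be the state under $u'$, and let $Y'$ solve its backward equation with $Y'(t_n)=-M$. By BSDE comparison and backward induction, $Y'(t_i)\le\psi_i(X'_{t_i})$. Hence
\[
J(u)\ge Y'(0)\ge J(u')-2Me^{-\alpha t_n}.
\]
Let $n\to\infty$ and use the density of step controls.
\end{proof}

\section{Necessary conditions of optimality}

We now show that the conditions of Definition \ref{def:ext}, including the existence of an adjoint pair, hold at every optimum.

\begin{theorem}\label{thm:nec}
Under $(A_1)$--$(A_3)$ every optimal control is extremal. If also $(V_1)$ or $(V_2)$ holds, a control is optimal if and only if it is extremal.
\end{theorem}

Let $\Phi(t,\eta)$ be the value of the problem started at time $t$ from $\eta\in\mathcal C$. For a small discount rate, the usual derivative of the state may grow too fast to be integrated. We therefore damp it by a change of noise.

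\begin{lemma}\label{lem:support}
There are constants $k,K,C$ such that, for every control, the equation
\begin{equation}\label{eq:damped}
dp=\big\{\E_t[\mu(t)]+K(p-\lambda\sigma^{-\top}Z)\big\}dt+q\,dB
\end{equation}
has a solution with $\E\int_0^\infty e^{-kt}(|p|^2+|q|^2)dt<\infty$ and the following property. Put $P=p/\lambda$ and
\[
m_t(s)=\frac1{\lambda(t)}\E_t\Big[H_{x_1}(t+s+\delta)+\int_t^{t+s+\delta}e^{-\rho(r-t-s)}H_{x_2}(r)dr\Big],\quad s\in[-\delta,0].
\]
Then for each $t$, almost surely, $|P(t)|+\|m_t\|_{L^2}\le C$ and, for all $\eta\in\mathcal C$,
\begin{equation}\label{eq:support}
\Phi(t,X_t+\eta)\ge Y(t)+P(t)\cdot\eta(0)+\int_{-\delta}^0m_t\cdot\eta\,ds-C\|\eta\|_8^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: damped variations.} First take $t=0$. Let $\Delta$ and $\zeta$ have initial segment $\eta$ and solve
\[
d\Delta=(b'-b-K\Delta)ds+(\sigma'-\sigma)dB,\qquad
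d\zeta=(b_{\bx}\bz-K\zeta)ds+(\sigma_{\bx}\bz)dB .
\]
Here $b'$ and $\sigma'$ are evaluated at $(s,\bX+\bD,u)$. For $\phi=\Delta,\zeta$ and $j=2,4,8$, the drift of $|\phi|^j$ is at most $-jK|\phi|^j+C|\boldsymbol\phi|^j$. Given $k$, It\^o's formula and the Burkholder--Davis--Gundy inequality therefore yield, for $K$ large,
\begin{equation}\label{eq:decay}
\begin{gathered}
\E\Big[\sup_{s\ge0}e^{ks}|\phi(s)|^j+\int_0^\infty e^{ks}|\boldsymbol\phi|^jds\Big]\le C\|\eta\|_j^j,\\
\E\int_0^\infty e^{ks}|\bD-\bz|^2ds\le C\|\eta\|_8^4 .
\end{gathered}
\end{equation}
The second bound holds because $\Delta-\zeta$ solves the linear equation with source terms $O(|\bD|^2)$ and zero initial segment.

The moments of $\lambda$ and of $\int_0^s|Z|^2dr$ grow at most at exponential rates which do not depend on $K$. We fix $k$ large enough to dominate these rates in the uses of H\"older's inequality below, and then fix $K$. In particular, the linear functional
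\[
\mathcal I(\eta)=\E\int_0^\infty\lambda\big(g_{\bx}\cdot\bz+K\sigma^{-1}\zeta\cdot Z\big)ds
\]
satisfies $|\mathcal I(\eta)|\le C\|\eta\|_2$. We claim that
\begin{equation}\label{eq:claim}
\Phi(0,X_0+\eta)\ge Y(0)+\mathcal I(\eta)-C\|\eta\|_8^2 .
\end{equation}
Since $\Phi$ and $Y$ are bounded, we may assume $\|\eta\|_8\le1$. We may also assume that $u$ is a step control. Indeed, $\mathcal I(\eta)$ is continuous in $u$, by stability on bounded intervals and the uniform bound \eqref{eq:decay} on the tails.

\emph{Step 2: change of noise.} Fix $T$. Let $\tau$ be the first time at which $|\Delta|\ge\sigma_0/K$. Put $\vartheta=K(\sigma')^{-1}\Delta$ before $\tau\wedge T$ and $\vartheta=0$ afterwards, so that $|\vartheta|\le1$. By Girsanov's theorem, $B'=B-\int\vartheta\,ds$ is a Brownian motion under an equivalent measure. Up to $\tau\wedge T$, the process $X+\Delta$ solves \eqref{eq:X} driven by $B'$.

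On each interval where $u$ is constant, and before $\tau\wedge T$, the triple $(X,\Delta,B)$ solves a Lipschitz delay system driven by $B'$. By induction, $B$ and $B'$ generate the same filtration. So $u$ is admissible for $B'$, and its utility is at most $\Phi(0,X_0+\eta)$.

Let $(\tilde Y,\tilde Z)$ solve, with respect to $B$ on $[0,\tau\wedge T]$, the BSDE with driver $g(s,\bX+\bD,y,z,u)+\vartheta\cdot z$. Take the terminal value $-M$ if $\tau<T$, and $Y(T)$ otherwise. Comparison gives
\[
\Phi(0,X_0+\eta)\ge\tilde Y(0)-2Me^{-\alpha T}.
\]

\emph{Step 3: expansion.} Put $y=\tilde Y-Y$ and $z=\tilde Z-Z$. Apply It\^o's formula to $e^{k_0s}\lambda y^2$ with $k_0$ large. Since $|\vartheta|\le1$, the number $k_0$ does not depend on $K$. Using \eqref{eq:decay} and $|\Delta(\tau)|\ge\sigma_0/K$, we obtain
\begin{align*}
\E\int_0^{\tau\wedge T}\lambda(y^2+|z|^2)ds
&\le C\,\E\Big[e^{k_0\tau}\lambda(\tau)\mathbf 1_{\{\tau<\infty\}}+\int_0^\infty e^{k_0s}\lambda\big(|\bD|^2+|\Delta|^2|Z|^2\big)ds\Big]\\
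&\le C\|\eta\|_8^2 .
\end{align*}
Now apply It\^o's formula to $\lambda y$ and expand $g$. The terms $g_yy+g_z\cdot z$ cancel. The terminal term, the Taylor remainder, $\vartheta\cdot z$ and $(\vartheta-K\sigma^{-1}\Delta)\cdot Z$ are all controlled by the last display. Hence
\[
y(0)=\E\int_0^{\tau\wedge T}\lambda\big(g_{\bx}\cdot\bD+K\sigma^{-1}\Delta\cdot Z\big)ds+O(\|\eta\|_8^2),
\]
uniformly in $T$. By \eqref{eq:decay} we may replace $\Delta$ by $\zeta$. Since $\PP(\tau<\infty)\le C\|\eta\|_8^8$, H\"older's inequality allows us to remove $\tau$. Letting $T\to\infty$ proves \eqref{eq:claim}.

\emph{Step 4: duality.} Use the norm $\|\phi\|^2=\E\int_0^\infty e^{-kt}|\phi|^2dt$. Given a process $\phi$, the equation $dp=(Kp-\phi)dt+q\,dB$ has the solution $p(t)=\E_t\int_t^\infty e^{-K(s-t)}\phi(s)ds$. For $K\ge k+1$, It\^o's formula gives $\|p\|^2+\|q\|^2\le\|\phi\|^2/K$. The map $(p,q)\mapsto\mu$ is Lipschitz for this norm, with a constant independent of $K$. So \eqref{eq:damped} is solved by contraction when $K$ is large.

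Apply It\^o's formula to $p\cdot\zeta$ on $[t,\infty)$, where now $\zeta_t=\eta$. The terms $Kp\cdot\zeta$ cancel. Shifting time in the delayed terms, we get
\[
\E_t\int_t^\infty\frac{\lambda(s)}{\lambda(t)}\big(g_{\bx}\cdot\bz+K\sigma^{-1}\zeta\cdot Z\big)ds=P(t)\cdot\eta(0)+\int_{-\delta}^0m_t\cdot\eta\,ds .
\]
The left side is $\mathcal I(\eta)$ for the problem conditioned on $\mathcal F_t$. So \eqref{eq:claim} gives \eqref{eq:support} for a countable dense set of $\eta$. It extends to all $\eta$, because the utility is uniformly continuous in the initial segment, uniformly in the control. The bound $|\mathcal I(\eta)|\le C\|\eta\|_2$ gives the bounds on $P$ and $m_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Let $u$ be optimal, and take $(p,q)$ from Lemma \ref{lem:support}. By the uniform continuity just noted, nearly optimal controls can be pasted at any fixed time. Together with strict comparison of BSDEs, this gives the usual dynamic programming relations
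\begin{equation}\label{eq:dpp}
Y(t)=\Phi(t,X_t)\ge Y^{v,h}(t)\quad\text{a.s.}
\end{equation}
Here $X^v$ continues $X$ after $t$ with the constant control $v$, and $Y^{v,h}$ solves the corresponding BSDE on $[t,t+h]$ with terminal value $\Phi(t+h,X^v_{t+h})$.

Fix $t$ outside a null set, so that it is a Lebesgue point in $L^2(\PP)$ of the integrands below. Quantities without a time argument are taken at $t$. Error terms are measured in $L^{3/2}(\PP)$ unless stated otherwise.

On an enlarged space, let $(X^i,Y^i,P^i)$, $i\ge1$, be copies of $(X,Y,P)$ obtained by resampling the noise after $t$ independently. Put $\Delta^i=X^i(t+h)-X(t)$. Let $X'$ be $X^v$ or one of the copies, with increment $\Delta'$.

Apply \eqref{eq:support} to copy $i$ at time $t+h$, with $\eta=X'_{t+h}-X^i_{t+h}$. This $\eta$ vanishes on $[-\delta,-h]$, and $\sup|\eta|$ is $O(\sqrt h)$ in every $L^j(\PP)$. The norm of $m_{t+h}$ in $L^2(-h,0)$ is bounded and tends to $0$ in probability. Therefore
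\begin{equation}\label{eq:two}
\Phi(t+h,X'_{t+h})\ge Y^i(t+h)+P^i(t+h)\cdot(\Delta'-\Delta^i)-C|\Delta'-\Delta^i|^2-o(h).
\end{equation}

\emph{Consistency.} Take $i=1$ and $X'=X^2$. By \eqref{eq:dpp} the left side is $Y^2(t+h)$. Divide by $\sqrt h$ and pass to the limit in law. We get
\[
(Z-\sigma^\top P)\cdot\big(B^{(2)}(1)-B^{(1)}(1)\big)\ge0\quad\text{a.s.},
\]
where $B^{(1)},B^{(2)}$ are independent Brownian motions, independent of $\mathcal F_t$. This proves $(H_1)$. The damping term in \eqref{eq:damped} thus vanishes, and $(p,q)$ is an adjoint pair. By Lemma \ref{lem:bmo} and the boundedness of $P$, the processes $A$ and $\Gamma$ are square integrable on bounded intervals.

\emph{Symmetry.} By \eqref{eq:P}, $P^i(s)=P+\Gamma(X^i(s)-X)+o(\sqrt h)$ in $L^2(\PP)$, uniformly for $s\in[t,t+h]$. Insert this in $dY=-(g+b\cdot P)ds+P\cdot dX$. With $\Gamma^-=(\Gamma-\Gamma^\top)/2$ we find
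\begin{equation}\label{eq:taylor}
\begin{aligned}
Y^i(t+h)={}&Y+P\cdot\Delta^i+\tfrac12\Delta^i\cdot\Gamma\Delta^i-hG(t,u(t))\\
&+\int_t^{t+h}\Gamma^-(X^i(s)-X)\cdot dX^i(s)+o(h).
\end{aligned}
\end{equation}
Use this in \eqref{eq:two} for the same two copies, divide by $h$ and pass to the limit in law. With $\mathcal S^i=\int_0^1(\sigma^\top\Gamma^-\sigma B^{(i)})\cdot dB^{(i)}$ we obtain, a.s.,
\[
\mathcal S^2-\mathcal S^1\ge-C(1+|\Gamma|)\big(|B^{(1)}(1)|^2+|B^{(2)}(1)|^2\big).
\]
If $\Gamma^-\ne0$, then $\mathcal S^i$ is a nontrivial combination of L\'evy areas. The pair $(B^{(i)}(1),\mathcal S^i)$ then has full support in $\R^{d+1}$, which contradicts the inequality. This proves $(H_2)$.

\emph{Maximum condition.} Take $X'=X^v$ and put
\[
\Xi(s)=Y+P\cdot(X^v(s)-X)+\tfrac12(X^v(s)-X)\cdot\Gamma(X^v(s)-X)-(s-t)G(t,u(t)).
\]
By \eqref{eq:two} and \eqref{eq:taylor}, for each $n$,
\[
\Phi(t+h,X^v_{t+h})\ge\Xi(t+h)-(C+|\Gamma|)\min_{i\le n}|\Delta'-\Delta^i|^2-o(h).
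\]
Averaging over the copies gives $\Phi(t+h,X^v_{t+h})\ge\Xi(t+h)-h\,r_{n,h}$, where
\[
\limsup_{h\to0}\|r_{n,h}\|_{L^{3/2}}\le\varepsilon_n:=\Big\|(C+|\Gamma|)\min_{1\le i\le n}|\sigma^vN_0-\sigma N_i|^2\Big\|_{L^{3/2}} .
\]
Here the $N_i$ are independent standard Gaussian vectors, independent of $\mathcal F_t$. Since $\sigma$ is invertible, $\varepsilon_n\to0$.

By It\^o's formula, $\Xi$ solves a BSDE with driver $g(s,\bX^v,\cdot,\cdot,v)-e(s)$, where $e(s)\to G(t,v)-G(t,u(t))$ in $L^2(\PP)$ as $s\downarrow t$. Linearizing and using \eqref{eq:dpp},
\[
0\ge Y^{v,h}(t)-\Xi(t)\ge\E_t\Big[\int_t^{t+h}\mathcal E(s)e(s)ds-h\,\mathcal E(t+h)r_{n,h}\Big],
\]
where $\mathcal E$ is a stochastic exponential with bounded coefficients and $\mathcal E(t)=1$. Divide by $h$ and let $h\to0$. We get $\E\big(G(t,v)-G(t,u(t))\big)^+\le C\varepsilon_n$ for every $n$. Taking $v$ in a countable dense subset of $\U$ proves $(H_3)$.

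The last assertion of the theorem follows from Theorem \ref{thm:suff}.
\end{proof}

\section{Sharpness of the conditions}

In this section there is no delay, $b=0$, $\sigma=\sigma(u)$ and $g=-y+f(x,u)$. Then $\lambda(t)=e^{-t}$, and the adjoint equation reads
\[
dP=(P-f_x)dt+\Gamma\sigma\,dB .
\]
The second order adjoint process of \cite{Pe}, divided by $\lambda$, is $\Pi(t)=\E_t\int_t^\infty e^{t-s}f_{xx}(s)ds$. For symmetric $\Gamma$, Peng's inequality takes the form
\begin{equation}\label{eq:peng}
G(t,v)-G(t,u(t))\le\tfrac12\tr\big((\sigma^v-\sigma)^\top(\Gamma-\Pi)(\sigma^v-\sigma)\big),\qquad v\in\U .
\end{equation}

\subsection{Peng's inequality cannot replace the maximum condition}\label{sec:peng}

Let $d=1$, $u=(\sigma,w)\in\{1,2\}\times(\R/2\pi\mathbb Z)$ and $f=\frac12\cos x+\cos(x-w)-1$. For the control $(1,X(t))$, It\^o's formula gives
\[
Y=\tfrac13\cos X,\qquad Z=P=-\tfrac13\sin X,\qquad\Gamma=-\tfrac13\cos X,\qquad\Pi=\Gamma-1 .
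\]
Conditions $(H_1)$ and $(H_2)$ hold. So does \eqref{eq:peng}, because $\frac32\Gamma\le\frac12$. But $(H_3)$ fails when $\cos X<0$. By Theorem \ref{thm:nec} the control is not optimal.

\subsection{The threshold cannot be raised}

\begin{theorem}\label{thm:sharp}
Let $d\ge2$ and $\kappa>\kappa_d$. There is a problem satisfying $(A_1)$--$(A_3)$, with $\U$ finite and $a(u)\le\kappa\,a(v)$ for all $u,v$, which has an extremal control that is not optimal. This control also satisfies \eqref{eq:peng}.
\end{theorem}

\begin{proof}
We solve the equations for $Y$ and $P$ forward in time, and keep $(Y,P)$ in a bounded set on which $Y$ is below the optimal value.

\emph{Step 1: the data.} Fix $a^+\in(\kappa_d,\kappa)$ and put
\begin{gather*}
\omega=\frac{(d-1)(a^+-1)^2}{4a^+}-1>0,\qquad s^+=1+\frac{(d-1)(a^+-1)}{2a^+},\qquad c^+=\frac{(a^+-1)s^+}2,\\
a^-=1,\qquad s^-=-\omega/4,\qquad c^-=0 .
\end{gather*}
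Let $\U$ be the disjoint union of two sets $\U^\pm$ with $8d$ elements each. As $j$ runs through either set, let $\varphi_j$ run through the functions $\cos(x^i-m\pi/4)$, $1\le i\le d$, $0\le m\le7$.

For small $\varepsilon_0>0$, choose distinct points $s_j\in(s^\pm,s^\pm+\varepsilon_0)$, $j\in\U^\pm$. Let $s\mapsto\frac12a_js-c_j$ be the tangent at $s_j$ to the strictly convex function
\[
s\mapsto\max\{\tfrac12s,\ \tfrac12a^+s-c^+\}+\varepsilon_0s^2 .
\]
Its only kink is at $s^+$. Hence $(s_j,a_j,c_j)\to(s^\pm,a^\pm,c^\pm)$ as $\varepsilon_0\to0$, and $a_i\le\kappa a_j$ for small $\varepsilon_0$. Define
\[
\sigma(j)=\sqrt{a_j}\,I,\qquad f(x,j)=-c_j+\varepsilon\varphi_j(Nx).
\]
Then $G(t,j)=-Y+\frac12a_j\tr\Gamma-c_j+\varepsilon\varphi_j(NX)$. By strict convexity, for $\varepsilon>0$ small and every $N$,
\begin{equation}\label{eq:select}
\tr\Gamma=s_j\quad\Longrightarrow\quad j\text{ maximizes }G(t,\cdot).
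\end{equation}

\emph{Step 2: the dynamics.} Put $y_-=-\omega/3$ and $y_+=-\omega/4$. Let $\chi$ be smooth on $[y_-,y_+]$, positive inside and zero at the ends. Choose it so that $\gamma=\chi'/2$ satisfies $\gamma(y_-)=1$ and $\gamma(y_+)=-\omega/4$. Put $D=\chi(Y)-|P|^2$, and let $\mathcal B$ be the compact set of $(Y,P)$ where $D\ge0$. While the control equals $j$ and $D>0$, let
\begin{gather*}
dX=\sqrt{a_j}\,dB,\qquad dY=(Y-f(X,j))dt+\sqrt{a_j}\,P\cdot dB,\\
dP=(P-f_x(X,j))dt+\sqrt{a_j}\,\Gamma\,dB,\qquad
\Gamma=\frac{s_j}dI+\Big(\gamma-\frac{s_j}d\Big)\frac{d\,PP^\top-|P|^2I}{(d-1)(|P|^2+D^2)},
\end{gather*}
with $\gamma=\gamma(Y)$. The coefficients are bounded and locally Lipschitz on $\{D>0\}$. The matrix $\Gamma$ is symmetric and
\[
\tr\Gamma=s_j,\qquad\tr\Gamma^2\le\gamma^2+\frac{(s_j-\gamma)^2}{d-1},\qquad|\gamma P-\Gamma P|\le CD .
\]
By It\^o's formula, the diffusion coefficient of $D$ is $2\sqrt{a_j}(\gamma P-\Gamma P)=O(D)$. Its drift is at least $\beta_j=\beta_j^0+2\varepsilon N\,P\cdot(\nabla\varphi_j)(NX)$, where
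\[
\beta_j^0=2\gamma(Y+c_j)-2\varepsilon|\gamma|-a_j\Big(\gamma^2+\frac{(s_j-\gamma)^2}{d-1}\Big)+\big(\tfrac12a_j\chi''(Y)-2\big)|P|^2 .
\]
As $\varepsilon_0,\varepsilon\to0$,
\[
\beta_j^0(y_-,0)\to\omega+2y_-=\frac\omega3\quad(j\in\U^+),\qquad
\beta_j^0(y_+,0)\to\frac{\omega^2}{16}\quad(j\in\U^-).
\]
Fix $\varepsilon_0$ and then $\varepsilon$ so that these values are positive, \eqref{eq:select} holds, and $c_j+\varepsilon<\omega/4$ for $j\in\U^-$.

\emph{Step 3: the control.} The phases of the $\varphi_j$ are spaced by $\pi/4$, and $\sin(\pi/8)>\frac13$. So for every $(X,P)$, each of $\U^\pm$ contains a $j$ with
\begin{equation}\label{eq:good}
P\cdot(\nabla\varphi_j)(NX)\ge\frac{|P|}{3\sqrt d},\qquad\tr(\nabla^2\varphi_j)(NX)\le-\frac13 .
\end{equation}
For $N$ large, the continuous function
\[
\max_\pm\ \min_{j\in\U^\pm}\beta_j^0+\frac{2\varepsilon N|P|}{3\sqrt d}
\]
is positive on $\{D=0\}$. Near the two points $(y_\pm,0)$ this follows from Step 2. On the rest of that set, $|P|$ has a positive lower bound. By compactness there are $c,C>0$ such that, for every $X$ and every $(Y,P)\in\mathcal B$, some $j$ satisfies \eqref{eq:good} and $\beta_j+CD\ge c$.

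Start with $P(0)=0$ and $Y(0)\in(y_-,y_+)$. Choose the first such $j$. Keep it until $\beta_j+CD$ falls to $0$ or $\tr(\nabla^2\varphi_j)(NX)$ rises to $-\frac14$, and then choose again. Each switch requires $(X,Y,P)$ to move a fixed distance, and the coefficients are bounded. So the switching times do not accumulate. Throughout, $D$ has drift at least $-CD$ and diffusion coefficient $O(D)$. Hence $\log D$ cannot reach $-\infty$ in finite time. This defines a control $u$ on $[0,\infty)$ with $(Y,P)\in\mathcal B$.

\emph{Step 4: conclusion.} Since $Y$ is bounded, it is the utility process of $u$, with $Z=\sigma^\top P$. The pair $e^{-t}(P,\Gamma\sigma)$ is an adjoint pair. By \eqref{eq:select}, $u$ is extremal. For $N$ large we have $\tr\Pi\le-\varepsilon N^2/4\le\tr\Gamma$, so \eqref{eq:peng} holds too. However, $J(u)<-\omega/4$, while a constant control $j\in\U^-$ has utility at least $-c_j-\varepsilon>-\omega/4$.
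\end{proof}

\section{Application to optimal consumption with non-concave recursive utility}

Consider a scalar cash flow with delay,
\[
dX(t)=\big[b_0(\bX(t))+\theta(t)b_1(\bX(t))-c(t)\big]dt+\theta(t)\sigma_1(\bX(t))dB(t).
\]
The controls are the consumption rate $c\in[0,\bar c]$ and the risk exposure $\theta\in[\theta_-,\theta_+]$, where $\theta_->0$. The functions $b_0,b_1,\sigma_1$ are of class $C^2_b$, and $\inf\sigma_1>0$. Utility is given by a driver $g(\bx,y,c)$ which satisfies $(A_1)$ and $(A_3)$. This is a non-degenerate variant of the consumption problem in \cite{AO}. The driver need not be concave in any variable. For example, it may be S-shaped in the gain $X(t)-X(t-\delta)$.

Here $(V_1)$ and $(H_2)$ hold automatically, and $\Gamma=q/(\lambda\theta\sigma_1)$. Theorems \ref{thm:suff} and \ref{thm:nec} give the following result, for every delay and every positive discount rate.

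\begin{theorem}
Under these assumptions, a policy $(c,\theta)$ is optimal if and only if it has an adjoint pair $(p,q)$ such that, $dt\otimes\PP$-a.e.,
\begin{enumerate}
\item[(i)] $\lambda Z=\theta\sigma_1(\bX)\,p$;
\item[(ii)] $c(t)$ maximizes $v\mapsto\lambda\,g(\bX,Y,v)-vp$ on $[0,\bar c]$;
\item[(iii)] $\theta(t)$ maximizes $v\mapsto v\,b_1(\bX)\,p+\dfrac{v^2}{2\theta(t)}\,\sigma_1(\bX)\,q$ on $[\theta_-,\theta_+]$.
\end{enumerate}
\end{theorem}

\end{document}
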